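# Sure screening for ultrahigh-dimensional survival data at a second-order cost of covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused Kolmogorov–Smirnov screening method of Liu, Zhang and Zhao (2018) needs no model for the survival time, but it can fail when censoring depends on the covariates. We replace its Kaplan–Meier curves by averages of sequentially imputed survival indicators and prove a stronger sure screening theorem. We assume $p\ge n$, conditionally independent censoring, and lower bounds on the probability of complete follow-up and on a weighted harmonic mean of the slice probabilities. The censoring hazard is an unspecified baseline times a bounded, possibly time-varying relative risk, whose expected total over the risk set is bounded below per subject. If the relative risk belongs to a given class of size $e^L$, a marginal signal gap of order $\sqrt{\log p/n}+L/n$ suffices, with no model or smoothness condition on the survival time. An oracle inequality covers infinite and misspecified classes. For $s$-sparse Cox censoring with bounded covariates and coefficients, the required gap is $\sqrt{\log p/n}+s\log p/n$. When at most $p^{1-\epsilon}$ covariates are retained, no method improves these orders, in the worst case over classes of a given size or for the Cox class with $2\le s\le p^{1/3}$. The general procedure searches over the class. For Cox censoring with a continuous baseline we also give a polynomial-time version, whose accuracy depends on a pilot estimator.

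**Keywords:** Covariate-dependent censoring; Minimax rate; Model-free screening; Sequential imputation; Sure screening property

## 1. Introduction

Genomic and clinical studies often record many thousands of markers on a few hundred patients, together with a right-censored survival time. Marginal screening, introduced by Fan and Lv (2008), reduces the number of markers before a model is fitted. Model-free versions were developed by Zhu et al. (2011), He et al. (2013) and Mai and Zou (2015), among others.

For censored outcomes, Zhao and Li (2012) screened by marginal Cox models and Song et al. (2014) by weighted rank correlations. Liu et al. (2018) sliced each covariate and compared the Kaplan–Meier curves of the slices. Their Theorem 1 gives sure screening, under a smoothness condition, when the gap $\Delta$ between strong and weak covariates satisfies
$$\Delta\gg\{\log n\,\log(pN\log n)/n\}^{1/2},$$
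where $N$ is the number of slicing schemes. The order $\sqrt{\log p/n}$ has been reported for other utilities when censoring is independent of both survival and covariates; see, for example, Chen et al. (2026).

Less is known when censoring depends on the covariates. Liu et al. (2018) allow this in their formulation, but Section 3 shows that their conclusion can then fail. Gorst-Rasmussen and Scheike (2013) and Ding et al. (2020) assume an index structure for the survival time. Xu et al. (2020) use a Gehan-type utility, whose population value involves the censoring distribution. One could instead estimate inverse censoring weights from a class of size $e^L$, but the usual analysis then adds an error of order $\sqrt{L/n}$. Doubly robust corrections multiply this error by that of a survival model, which need not be small in a model-free problem.

Our goal is to screen by the censoring-free measure of Liu et al. (2018) with no assumption on the conditional law of the survival time. Under positivity and bounded relative censoring risks (conditions C2 and C3 below), we show that a gap of order
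$$\sqrt{\frac{\log p}{n}}+\frac Ln$$
is sufficient. It is also necessary in the worst case over classes, when at most $p^{1-\epsilon}$ covariates are retained. Covariate-dependent censoring therefore leaves the rate unchanged as long as $L\lesssim\sqrt{n\log p}$. Under independent censoring, the result removes the smoothness condition and the factor $\sqrt{\log n}$ from the earlier theorem.

The closest results concern a single functional of uncensored data. Wang and Shah (2024) obtained a second-order bias for a treatment effect with a sparse logistic propensity score and an arbitrary outcome regression. Gu et al. (2026) and Gu (2026) extended this principle to general function classes. The idea of balancing differences between candidate functions against their squared norms appears in their work. Right censoring creates a missing-data problem at every time point, and these problems are linked by an unspecified baseline hazard. We solve them simultaneously by one imputation rule, which is then applied in every slice.

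The rule combines defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007). It is related to redistribution to the right (Efron, 1967) and to the use of multicalibration for covariate shift (Kim et al., 2022). The analysis uses the augmented weighting identity of Robins and Rotnitzky (1992) and chaining (Dudley, 1967). The lower bound uses hidden random signs, in the spirit of Robins and Ritov (1997).

Section 2 describes the procedure, Section 3 gives its sure screening property, and Section 4 gives the lower bound. Section 5 concludes, and the proofs are in the Appendix.

## 2. Screening procedure via sequential imputation

Let $T$ and $C$ be nonnegative survival and censoring times, conditionally independent given $\mathbf Z=(Z_1,\dots,Z_p)^{\mathrm T}$. We observe $n$ independent copies of $(X,\delta,\mathbf Z)$, where $X=T\wedge C$ and $\delta=1\{T\le C\}$. The study ends at time $\tau$. The active set $\mathcal A$ consists of the coordinates on which $\Pr(T>t\mid\mathbf Z)$ depends.

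Each covariate $Z_j$ has $N_j\le n$ partitions of its range into slices. For a continuous covariate, the $k$th partition has $\Lambda_{kj}$ intervals of equal probability. For a discrete covariate, it is any fixed finite partition. Write $S(t\mid I)=\Pr(T>t\mid Z_j\in I)$ and
$$K_{kj}=\max_{I,I'}\sup_{0\le t\le\tau}|S(t\mid I)-S(t\mid I')|,$$
where $I,I'$ range over the $k$th partition. This is the oracle measure of Liu et al. (2018). Given weights $w_{kj}\ge0$ with $\sum_k w_{kj}=1$, put
$$K_j=\sum_k w_{kj}K_{kj},\qquad \kappa=\max_j\sum_k\frac{w_{kj}}{q_{kj}},$$
where $q_{kj}>0$ is the smallest slice probability in the partition.

By default, a continuous covariate uses $\Lambda_{kj}=3,\dots,\max(3,\lfloor\log n\rfloor)$ with $w_{kj}\propto\Lambda_{kj}^{-3}$. Its contribution to $\kappa$ is then at most $\sum_{\Lambda\ge3}\Lambda^{-2}/\sum_{\Lambda\ge3}\Lambda^{-3}<6$.

The counting and at-risk processes for censoring are
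$$N^{\rm c}(u)=1\{X\le u,\ \delta=0\},\qquad Y(u)=1\{X>u\}+1\{X=u,\ \delta=0\}.$$
Integrals in $u$ are over $[0,\tau)$ unless stated otherwise. We write $[y]_a^b$ for $y$ clipped to $[a,b]$.

The procedure takes a constant $\gamma\in(0,1)$ and a countable class $\mathcal R$ of measurable candidate relative risks $r(u,\mathbf z)\in[0,1]$. The candidates have code lengths $L(r)$ with $\sum_r e^{-L(r)}\le1$. For a finite class one may take $L(r)=\log|\mathcal R|$. Split the data into four subsamples of size $m=\lfloor n/4\rfloor$.

**Step 1: candidate functions.** Let $\widehat s_r(u)$ be the average of $Y_i(u)r(u,\mathbf Z_i)$ over the first subsample, and set $\widehat\rho_r=r/(\widehat s_r\vee\gamma)$.

Arrange the second subsample in $\lfloor m/2\rfloor$ disjoint pairs. Marking the second member of a pair by a prime, define
$$\ell(\rho)=\int\{Y'(u)\rho(u,\mathbf Z')^2-2\rho(u,\mathbf Z)\}\,N^{\rm c}(du).$$
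Let $\widehat r$ minimize $(\gamma^2/32)\sum_{\rm pairs}\ell(\widehat\rho_r)+L(r)$. The minimum exists because the loss is bounded and only finitely many code lengths lie below any given level.

Let $\widehat H$ be the average of $N_i^{\rm c}$ over the third subsample, and put
$$\widehat a_r(u,\mathbf z)=\widehat\rho_r(u,\mathbf z)\Big/\Big[\prod_{v\le u}\{1-\widehat\rho_r(v,\mathbf z)\widehat H(dv)\}\Big]_\gamma^1,\qquad \widehat a=\widehat a_{\widehat r}.$$
The indexed family $\mathcal F$ consists of the functions $0$, $1$ and $\widehat a$, each with code length zero, and of all $\widehat a_r$, with code lengths $L(r)$. Thus $\sum_{a\in\mathcal F}e^{-L(a)}\le4$.

**Step 2: imputation.** For $a,a'\in\mathcal F$ and $\eta=2^l$, with $l$ an integer and $|l|\le\log_2n$, form the test function
$$f=[\eta(a-a')]_{-1/2}^{1/2},\qquad\text{with initial weight }\ \omega_1(u,f)=e^{-L(a)-L(a')}.$$
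Fix a slice $I$ of $Z_j$ and a time $t\le\tau$. Label the members of the fourth subsample with $Z_{ij}\in I$ by $i=1,\dots,n_I$, in their original order. Define recursively
$$
\begin{aligned}
b_i(u)&=1\Big\{\sum_f\omega_i(u,f)f(u,\mathbf Z_i)>0\Big\},\\
y_i&=\begin{cases}b_i(X_i),&\delta_i=0\text{ and }X_i<t,\\ 1\{T_i>t\},&\text{otherwise},\end{cases}\\
e_i(u)&=1\{X_i\wedge t>u\}\{y_i-b_i(u)\},\\
\omega_{i+1}(u,f)&=\omega_i(u,f)\{1+e_i(u)f(u,\mathbf Z_i)\}.
\end{aligned}
$$
The indicator $1\{T_i>t\}$ is observed whenever it is used. The recursion needs to be evaluated only at observed censoring times. Set $\widehat S(t\mid I)=n_I^{-1}\sum_i y_i$, with value zero for an empty slice.

**Step 3: ranking.** For continuous covariates, replace the population quantiles by the sample quantiles of the third subsample. Let $\mathcal T$ be the set of failure times in $[0,\tau]$ observed in that subsample. Define
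$$\widehat K_{kj}=\max_{I,I'}\max_{t\in\mathcal T}|\widehat S(t\mid I)-\widehat S(t\mid I')|,\qquad \widehat K_j=\sum_k w_{kj}\widehat K_{kj},$$
where an empty maximum is zero. The set $\widehat{\mathcal A}(d_n)$ contains the indices of the $d_n$ largest values of $\widehat K_j$.

## 3. Sure screening property

Let $G(u\mid\mathbf z)=\Pr(C>u\mid\mathbf Z=\mathbf z)$, and let $\Gamma(du\mid\mathbf z)$ be the corresponding hazard measure. We use the following conditions.

**C1.** For some set $\mathcal B\supset\mathcal A$, the gap $\Delta=\min_{j\in\mathcal B}K_j-\max_{j\notin\mathcal B}K_j$ is positive.

**C2.** $\Pr(C\ge\tau\mid\mathbf Z)\ge\gamma$ almost surely.

**C3.** At least one of the following holds.

(a) $C$ is independent of $\mathbf Z$.

(b) On $[0,\tau)$, $\Gamma(du\mid\mathbf z)=r_0(u,\mathbf z)\Gamma_0(du)$ for an unknown measure $\Gamma_0$ and an unknown function $0\le r_0\le1$. Moreover, $s_0(u)=E\{Y(u)r_0(u,\mathbf Z)\}\ge\gamma$ for all $u<\tau$.

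Condition C1 is implied by condition C1 of Liu et al. (2018). Their gap
$$\Delta^*=\min_{j\in\mathcal B}\min_kK_{kj}-\max_{j\notin\mathcal B}\max_kK_{kj}$$
is at most $\Delta$ for every choice of weights. Their constants depend on $G(\tau)$, so a condition like C2 is implicit in their theorem.

Condition C3(b) allows ties and non-proportional hazards. Its last requirement holds if $r_0\ge\gamma_1$ and $\Pr(X\ge\tau)\ge\gamma_2$ with $\gamma_1\gamma_2\ge\gamma$. The function $r_0$ need not belong to $\mathcal R$.

To measure how well $\mathcal R$ approximates $r_0$, let
$$H(du)=EN^{\rm c}(du),\qquad \|f\|^2=\int E\{Y(u)f(u,\mathbf Z)^2\}H(du).$$
Let $D_k=\min\{\|r-r_0\|:r\in\mathcal R,\ L(r)\le2^k\}$, with $D_k=1$ if there is no such $r$. Under C3(b), define
$$\mathcal E_n=\min_{0\le k_0\le k_1\le\log_2n}\Big\{\frac{2^{k_0}}n+D_{k_0}^2+\sum_{k_0\le k<k_1}\sqrt{\frac{2^k}n}\,D_k+D_{k_1}\Big\}.$$
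Under C3(a), put $\mathcal E_n=0$. Taking $k_0=k_1$ shows that, under C3(b) and for an absolute constant $c$,
$$\mathcal E_n\le c\inf_{r\in\mathcal R}\Big\{\frac{1+L(r)}n+\|r-r_0\|\Big\}.\tag{1}$$

**Theorem 1.** *Suppose that $p\ge n\ge8$ and that C2 and C3 hold. For $0<\alpha<1$, let*
$$\varepsilon_n=\sqrt{\frac{\log(p/\alpha)}n}+\mathcal E_n.$$
*There is a constant $c$, depending only on $\gamma$, for which the following hold.*

1. *With probability at least $1-\alpha$, $\ \max_j|\widehat K_j-K_j|\le c\kappa\varepsilon_n$.*
2. *If C1 holds with $\Delta>2c\kappa\varepsilon_n$ and $d_n\ge|\mathcal B|$, then $\Pr\{\mathcal A\subset\widehat{\mathcal A}(d_n)\}\ge1-\alpha$.*

The procedure does not use $\alpha$, $\Delta$ or $\mathcal E_n$, and it need not be told which part of C3 holds.

**Corollary 1.** *Suppose that $p\ge n\ge 8$, C1 and C2 hold, $\kappa$ is bounded and $d_n\ge|\mathcal B|$. In cases (ii)–(v), also assume C3(b). For a suitable class $\mathcal R$ and a large enough constant $c$, $\Pr\{\mathcal A\subset\widehat{\mathcal A}(d_n)\}\ge1-1/p$ in each of the following cases.*

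(i) *$C$ is independent of $\mathbf Z$, and $\Delta\ge c\sqrt{\log p/n}$.*

(ii) *$r_0$ belongs to a given finite class $\mathcal R$, and $\Delta\ge c\{\sqrt{\log p/n}+\log|\mathcal R|/n\}$.*

(iii) *$r_0=\exp(\beta_0+\boldsymbol\beta^{\mathrm T}\mathbf z)$, where $\boldsymbol\beta$ has at most $s$ nonzero entries, all coefficients lie in $[-n,n]$ and $\max_j|Z_j|\le1$, and $\Delta\ge c\{\sqrt{\log p/n}+s\log p/n\}$. The value of $s$ need not be known.*

(iv) *$r_0$ depends on an unknown set of $s$ of the arguments $u,z_1,\dots,z_p$, with $s$ fixed. These arguments range over a fixed cube, on which $r_0$ lies in a fixed Hölder ball of smoothness $\nu>s/2$. The gap satisfies $\Delta\ge c\sqrt{\log p/n}$.*

(v) *$r_0$ is any fixed measurable function of time and finitely many unknown covariates. The joint law of these covariates and $\Gamma_0$ do not vary with $n$. The gap is bounded away from zero, $\log p=o(n)$, and $n$ is large.*

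Case (iii) needs no eigenvalue condition on the design. It attains the rate of independent censoring for $s\lesssim\sqrt{n/\log p}$, whereas the usual bound for estimated weights is $\sqrt{s\log p/n}$. Case (v) needs no parametric form or smoothness for either time.

**Remark 1.** Kaplan–Meier curves do not suffice under conditional independence alone. Let $\tau=3$, let the $Z_j$ be independent random signs, and let $T\in\{2,4\}$ with
$$\Pr(T=4\mid\mathbf Z)=\tfrac12+\tfrac14Z_1+\tfrac1{24}Z_2.$$
A subject is followed to $\tau$ with probability $1/2$ if $Z_1Z_3=1$, and with probability $1/4$ if $Z_1Z_3=-1$. All other subjects are censored before time 1.

Here $(K_1,K_2,K_3)=(1/2,1/12,0)$, and the conditions of Liu et al. (2018) hold with $\mathcal B=\{1,2\}$. Within a slice, the Kaplan–Meier estimate at $\tau$ is the proportion surviving among those not censored before time 1. Among such subjects, $Z_1$ has conditional mean $Z_3/3$ given $Z_3$. The three statistics therefore converge to $(1/2,1/12,1/6)$. With $d_n=2$, the active covariate $Z_2$ is lost with probability tending to one.

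**Remark 2.** The smoothness condition of Liu et al. (2018) concerns each continuous covariate. It requires $\Pr(T>t\mid Z_j=z)$ to vary by at most $\Delta^*/8$ on every interval of probability at most $2/\min_k\Lambda_{kj}$. If a three-slice partition is used, comparison with the median gives $K_{kj}\le\Delta^*/4$. This is impossible for $j\in\mathcal B$, so removing the condition matters for the recommended slicing.

Nothing is lost when only fine partitions are used and their condition holds. Let $q=\min_{k,j}q_{kj}$. Under C2, C3(a) and their two conditions, the conclusion of Theorem 1(2) holds whenever
$$\Delta^*\ge c\sqrt{\log(p/\alpha)/(nq)}\quad\text{and}\quad nq^2\ge c\log(p/\alpha).$$
For $q\asymp1/\log n$, these requirements correspond to the two terms of their probability bound.

For finite $\mathcal R$, the running time is polynomial in $n$, $p$ and $|\mathcal R|$. Case (i) can use $\mathcal R=\{1\}$, but the other classes may be very large. For Cox censoring, Step 1 can be replaced by a linearization at a pilot estimate, as in Wang and Shah (2024).

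Fix $R>0$ and a $C^2$ function $\chi$ that equals one on $[-R,R]$ and zero outside $[-R-1,R+1]$. Put $\varphi_v(y)=\chi(y)\exp(y+ve^y)$. Let $\widehat{\boldsymbol\beta}$ be any estimator computed from the first three subsamples. Let $\mathcal F$ consist of $0$ and the functions
$$\varphi_v(\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf z),\qquad z_j\varphi_v'(\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf z),\qquad j\le p,\quad v\in n^{-1}\mathbb Z\cap[0,e^R\log(1/\gamma)],$$
all with code length $\log|\mathcal F|$. Steps 2 and 3 then take time polynomial in $n$ and $p$.

**Theorem 2.** *Suppose that $p\ge n\ge8$, C2 holds, and $\Gamma(du\mid\mathbf z)=e^{\boldsymbol\beta^{\mathrm T}\mathbf z}\Gamma_0(du)$ on $[0,\tau)$, where $\Gamma_0$ has no atoms. Assume $\max_j|Z_j|\le1$ and $|\boldsymbol\beta^{\mathrm T}\mathbf Z|\le R$ almost surely. With probability at least $1-\alpha$, this version of the procedure satisfies*
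$$\max_j|\widehat K_j-K_j|\le c\kappa\Big[(1+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1)\sqrt{\frac{\log(p/\alpha)}n}+\frac1n\sum_i\{(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\mathbf Z_i\}^2\Big].$$
*The sum is over the fourth subsample, and $c$ depends only on $\gamma$, $R$ and $\chi$.*

A pilot with $\ell_1$ error $O_p(s\sqrt{\log p/n})$ and squared prediction error $O_p(s\log p/n)$ therefore gives the rate of Corollary 1(iii). Rates of this kind for the Lasso require design conditions; see Huang et al. (2013).

## 4. Optimality of the signal condition

The next result applies to every screening rule, including rules that are randomized or not marginal.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $d\ge1$, $p\ge c_1d$, $L\ge0$ and*
$$0<\Delta\le c_0\min\Big\{1,\ \sqrt{\frac{\log(p/d)}n}+\frac Ln\Big\}.$$
*There is a class $\mathcal R$ of at most $e^L$ relative risks such that every rule $\widehat{\mathcal A}$ returning at most $d$ indices has*
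$$\Pr(\mathcal A\subset\widehat{\mathcal A})\le1/2$$
*under some distribution with the following properties:*

- *C1 holds with gap $\Delta$, $\mathcal B=\mathcal A$ and $|\mathcal A|\le2$, and $\kappa<6$ under the default slicing;*
- *$T$ and $C$ are conditionally independent, and C2 and C3(b) hold with $\gamma=1/16$ and $r_0\in\mathcal R$.*

*If $2\le s\le p^{1/3}$, the same conclusion holds with $L=s\log p$ and with $\mathcal R$ replaced by the Cox class in Corollary 1(iii).*

For $d\le p^{1-\epsilon}$ with fixed $\epsilon>0$, this matches Corollary 1(ii) and (iii) up to constants. Taking $L\ge n$ shows that even a small constant gap is insufficient if censoring is unrestricted.

## 5. Conclusion

Under C1–C3, sequential imputation gives sure screening with no model for the survival time. The size of the censoring class enters only at second order, and this order is optimal in the worst case.

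Several limitations remain. The lower bound does not assert optimality for every individual class. The procedure requires a valid value of $\gamma$, and the constants in the proofs grow quickly as $\gamma$ decreases. Outside the setting of Theorem 2, a large class makes the computation expensive. We report no numerical study, and the effect of sample splitting in small samples remains to be examined.

## Appendix. Proofs

Throughout, $c$ is a constant that may change from line to line. In Lemmas 1–5 it depends only on $\gamma$.

Put $x=c_2\log(p/\alpha)$, with $c_2$ a large absolute constant. "With high probability" means outside an event of probability at most an absolute constant times $p^4e^{-x}$. We use this phrase a bounded number of times, so the total failure probability is at most $\alpha$. We may assume $x\le n/4$, since otherwise the bounds of Theorems 1 and 2 follow from $|\widehat K_j-K_j|\le1\le\kappa$.

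Lemmas 1, 2 and 5 hold for any countable family $\mathcal F$ that is determined by the first three subsamples and satisfies $\sum_ae^{-L(a)}\le4$.

**Lemma 1.** *For every slice $I$, all $t$ and $u$, all $a,a'\in\mathcal F$ and all $\eta\in[1/n,n]$,*
$$\Big|\sum_{i=1}^{n_I}e_i(u)(a-a')(u,\mathbf Z_i)\Big|\le\frac{2\{L(a)+L(a')+x\}}\eta+4\eta\sum_{i=1}^{n_I}Y_i(u)(a-a')^2(u,\mathbf Z_i).$$

**Proof.** If $\sum_f\omega_i(u,f)f(u,\mathbf Z_i)>0$, then $b_i(u)=1$ and $e_i(u)\le0$. Otherwise $b_i(u)=0$ and $e_i(u)\ge0$. In both cases
$$\sum_f\omega_{i+1}(u,f)\le\sum_f\omega_i(u,f).$$
All weights are positive, and their initial total is at most $16(2\log_2n+1)\le e^x$.

First take $\eta$ on the dyadic grid. Write $g_i=\eta(a-a')(u,\mathbf Z_i)$ and $f_i=[g_i]_{-1/2}^{1/2}$. Then
$$\sum_i\log\{1+e_i(u)f_i\}\le L(a)+L(a')+x.$$
Now use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $|e_i|\le Y_i$, $f_i^2\le g_i^2$ and $|g_i-f_i|\le g_i^2$. This gives
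$$\sum_ie_i(u)g_i\le L(a)+L(a')+x+2\sum_iY_i(u)g_i^2.$$
Exchanging $a$ and $a'$ gives the absolute value. Finally, every $\eta\in[1/n,n]$ is within a factor two of a grid point. □

Let $h=1/G$, with $h(0-\mid\mathbf z)=1$. By C2, $h(du\mid\mathbf z)$ is a measure on $[0,\tau)$ of mass at most $\gamma^{-1}-1$. If $F_C$ denotes the conditional law of $C$, then
$$G(u\mid\mathbf z)\,h(du\mid\mathbf z)=\Gamma(du\mid\mathbf z)=h(u-\mid\mathbf z)\,F_C(du\mid\mathbf z).\tag{A.1}$$
Define the remainder
$$R(I,t)=\sum_{i=1}^{n_I}\int e_i(u)\,h(du\mid\mathbf Z_i).$$

**Lemma 2.** *Assume C2. Condition on the first three subsamples and on which subjects of the fourth belong to $I$, and suppose $n_I\ge1$. For each $t\le\tau$, with conditional probability at least $1-2e^{-x}$,*
$$|\widehat S(t\mid I)-S(t\mid I)|\le\gamma^{-1}\sqrt{2x/n_I}+|R(I,t)|/n_I.$$

**Proof.** Put $v=T_i\wedge t$ and $U=C_i\wedge v$. Suppressing $\mathbf Z_i$, let
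$$\psi_i=y_i+\int e_i\,dh=y_ih(U-)-\int_{[0,U)}b_i\,dh.$$
Condition further on the earlier members of the slice and on $(T_i,\mathbf Z_i)$. The function $b_i$ is then fixed, and $C_i$ has law $F_C$. Also, $y_i=1\{T_i>t\}$ if $C_i\ge v$, and $y_i=b_i(C_i)$ otherwise. Hence
$$E\{y_ih(U-)\}=1\{T_i>t\}+\int_{[0,v)}b_i(u)h(u-)F_C(du),$$
$$E\int_{[0,U)}b_i\,dh=\int_{[0,v)}b_iG\,dh.$$
The two integrals on the right agree by (A.1), so the conditional mean of $\psi_i$ is $1\{T_i>t\}$.

Averaging over $(T_i,\mathbf Z_i)$ shows that $\psi_i-S(t\mid I)$ are martingale differences. They are bounded by $\gamma^{-1}$. The result follows from Azuma's inequality and $\sum_iy_i=\sum_i\psi_i-R(I,t)$. □

For the next two lemmas, some notation under C3(b) is needed. Conditional independence gives
$$E\{N^{\rm c}(du)\mid\mathbf Z\}=E\{Y(u)\mid\mathbf Z\}\Gamma(du\mid\mathbf Z).$$
Thus $H(du)=s_0(u)\Gamma_0(du)$, and $H$ has mass at most one. With $\rho_0=r_0/s_0\le\gamma^{-1}$ and $a_0=\rho_0/G\le\gamma^{-2}$, we have
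$$\Gamma(du\mid\mathbf z)=\rho_0(u,\mathbf z)H(du),\qquad h(du\mid\mathbf z)=a_0(u,\mathbf z)H(du).\tag{A.2}$$

**Lemma 3.** *Assume C2 and C3(b), and fix $r\in\mathcal R$. With probability at least $1-5e^{-x}$,*
$$\|\widehat a_r-a_0\|^2\le c\Big(\|r-r_0\|^2+\frac xn\Big),\qquad \|\widehat a-a_0\|^2\le c\Big(\|r-r_0\|^2+\frac{L(r)+x}n\Big).$$

**Proof.** *Normalization.* Let $s_r(u)=E\{Y(u)r(u,\mathbf Z)\}$. Since $s_0\ge\gamma$,
$$|\widehat\rho_r-\rho_0|\le\gamma^{-1}|r-r_0|+\gamma^{-2}(|\widehat s_r-s_r|+|s_r-s_0|).$$
The Cauchy–Schwarz inequality gives $\|s_r-s_0\|_{L^2(H)}\le\|r-r_0\|$. The variable $\|\widehat s_r-s_r\|_{L^2(H)}$ has mean at most $m^{-1/2}$, and one observation changes it by at most $1/m$. By the bounded differences inequality, with probability at least $1-e^{-x}$,
$$\|\widehat\rho_r-\rho_0\|^2\le c(\|r-r_0\|^2+x/n).\tag{A.3}$$

*Selection.* Condition on the first subsample. For $0\le\rho\le\gamma^{-1}$, put $\xi_\rho=\ell(\rho)-\ell(\rho_0)$ and $d_\rho=\|\rho-\rho_0\|^2$. The members of a pair are independent, so (A.2) gives $E\xi_\rho=d_\rho$. Because $N^{\rm c}$ jumps at most once,
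$$|\xi_\rho|\le3\gamma^{-2},\qquad E\xi_\rho^2\le8\gamma^{-2}d_\rho+8\gamma^{-1}d_\rho\le16\gamma^{-2}d_\rho.$$
With $\lambda=\gamma^2/32$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields
$$Ee^{-\lambda\xi_\rho}\le e^{-\lambda d_\rho/2},\qquad Ee^{\lambda\xi_\rho}\le e^{3\lambda d_\rho/2}.$$
Let $m'$ be the number of pairs. By Markov's inequality and a union bound with weights $e^{-L(r')}$, the following hold with probability at least $1-2e^{-x}$:
$$\tfrac12\lambda m'd_{\widehat\rho_{r'}}\le\lambda\sum_{\rm pairs}\xi_{\widehat\rho_{r'}}+L(r')+x\quad\text{for all }r'\in\mathcal R,$$
$$\lambda\sum_{\rm pairs}\xi_{\widehat\rho_r}\le\tfrac32\lambda m'd_{\widehat\rho_r}+x.$$
The definition of $\widehat r$ now gives
$$\|\widehat\rho_{\widehat r}-\rho_0\|^2\le3\|\widehat\rho_r-\rho_0\|^2+\frac{2\{L(r)+2x\}}{\lambda m'}.\tag{A.4}$$

*Product integral.* Condition on the first two subsamples. Let $(\rho,a)$ be either $(\widehat\rho_r,\widehat a_r)$ or $(\widehat\rho_{\widehat r},\widehat a)$. For fixed $\mathbf z$, put $dA=\rho\,d\widehat H$ and $dB=\rho_0\,dH$. Duhamel's equation (Gill and Johansen, 1990) states that
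$$\prod_{[0,u]}(1-dA)-\prod_{[0,u]}(1-dB)=-\int_{[0,u]}\prod_{[0,v)}(1-dA)\prod_{(v,u]}(1-dB)\;(A-B)(dv).$$
Both measures have mass at most $\gamma^{-1}$, so the integrand has supremum and total variation at most $c$. Integration by parts bounds the absolute value of the right side by $c\sup_{v\le u}|(A-B)([0,v])|$.

The second product on the left is $G(u\mid\mathbf z)\in[\gamma,1]$, so clipping the first cannot increase the difference. Therefore
$$|a-a_0|(u,\mathbf z)\le c\Big\{|\rho-\rho_0|(u,\mathbf z)+\int_{[0,u]}|\rho-\rho_0|(v,\mathbf z)H(dv)+M_\rho(\mathbf z)\Big\},$$
where $M_\rho(\mathbf z)=\sup_{v<\tau}|\int_{[0,v]}\rho(\cdot,\mathbf z)\,d(\widehat H-H)|$. Since $Y(u)\le Y(v)$ for $v\le u$, the Cauchy–Schwarz inequality gives
$$\|a-a_0\|\le c\|\rho-\rho_0\|+c\|M_\rho\|_{L^2(P_{\mathbf Z})}.$$

For each $\mathbf z$, symmetrize and order the subjects by $X_i$. Doob's inequality then gives $EM_\rho(\mathbf z)^2\le16/(\gamma^2m)$. One observation changes $\|M_\rho\|_{L^2(P_{\mathbf Z})}$ by at most $1/(\gamma m)$. This norm is therefore at most $c\sqrt{x/n}$ with probability at least $1-e^{-x}$. Apply this to both choices of $\rho$ and use (A.3) and (A.4). □

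**Lemma 4.** *Assume C2. Under C3(a), $|R(I,t)|\le c\sqrt{n_Ix}$ for all $I$ and $t$. Under C3(b), with high probability,*
$$\sup_{I,t}|R(I,t)|\le c(\sqrt{nx}+n\mathcal E_n).$$

**Proof.** Under C3(a), $h(du)$ does not depend on $\mathbf z$. For a nonempty slice, apply Lemma 1 with $a=1$, $a'=0$ and $\eta=\sqrt{x/n_I}$, and integrate.

Now assume C3(b). We may suppose $\mathcal E_n<1$, because $|R(I,t)|\le n/\gamma$. Choose $k_0,k_1$ attaining $\mathcal E_n$. If $2^{k_0}<x$, increase $k_0$ to $\lceil\log_2x\rceil$ and, if necessary, increase $k_1$ to the same value. This raises the expression defining $\mathcal E_n$ by at most $2x/n$. We may thus assume $x\le2^{k_0}\le2^{k_1}\le n$.

For $k_0\le k\le k_1$, choose $r^{(k)}\in\mathcal R$ attaining $D_k$, and write $a^{(k)}=\widehat a_{r^{(k)}}$. Define
$$V(a)=\sum_i\int Y_i(u)(a-a_0)^2(u,\mathbf Z_i)H(du),$$
with the sum over the whole fourth subsample. Given the first three subsamples, its terms are independent, nonnegative and bounded by $c$. Bernstein's inequality gives $V(a)\le2m\|a-a_0\|^2+cx$ with probability at least $1-e^{-x}$. Together with Lemma 3, this shows that, with high probability,
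$$V(a^{(k)})\le c(nD_k^2+x)\quad(k_0\le k\le k_1),\qquad V(\widehat a)\le c(nD_{k_0}^2+2^{k_0}).$$

Write $\langle g\rangle=\sum_{i=1}^{n_I}\int e_i(u)g(u,\mathbf Z_i)H(du)$. By (A.2),
$$R(I,t)=\langle\widehat a\rangle+\langle a^{(k_0)}-\widehat a\rangle+\sum_{k_0\le k<k_1}\langle a^{(k+1)}-a^{(k)}\rangle+\langle a_0-a^{(k_1)}\rangle.$$
Integrating Lemma 1 gives, simultaneously for all $I$, $t$ and $\eta\in[1/n,n]$,
$$|\langle a-a'\rangle|\le\frac{2\{L(a)+L(a')+x\}}\eta+8\eta\{V(a)+V(a')\}.$$
We bound the four parts in turn.

- With $a'=0$ and $\eta=\sqrt{x/n}$, and since $V(0)\le cn$, the first is at most $c\sqrt{nx}$.
- With $\eta=1$, the second is at most $c(2^{k_0}+nD_{k_0}^2)$.
- With $\eta=\{2^k/(nD_k^2+x)\}^{1/2}\in[1/n,n]$, the $k$th summand is at most $c(\sqrt{2^kn}\,D_k+\sqrt{2^kx})$.
- By the Cauchy–Schwarz inequality, the last is at most $\{mV(a^{(k_1)})\}^{1/2}\le c(nD_{k_1}+\sqrt{nx})$.

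Since $\sum_{k<k_1}\sqrt{2^kx}\le c\sqrt{nx}$, adding these bounds proves the lemma. □

**Lemma 5.** *Assume C2, and let $\bar R=\sup_{I,t}|R(I,t)|$. With high probability, for all $j$ and $k$,*
$$|\widehat K_{kj}-K_{kj}|\le\frac c{q_{kj}}\Big(\sqrt{\frac xn}+\frac{\bar R}n\Big).$$

**Proof.** Put $\zeta=2\sqrt{x/m}$ and $q=q_{kj}$. The assertion is trivial if $q<8\zeta$, so consider only partitions with $q\ge8\zeta$. Let $I$ be a slice used in Step 3, and let $I^o$ be its population counterpart.

*Cut points.* The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\sup|\widehat F-F|>y)\le2e^{-2my^2}$ (Massart, 1990). With high probability, every sample cut point therefore has probability level within $\zeta$ of its target. Then $\Pr(Z_j\in I\triangle I^o)\le2\zeta$, so $\Pr(Z_j\in I)\ge3q/4$ and
$$\sup_t|S(t\mid I)-S(t\mid I^o)|\le2\zeta/q.\tag{A.5}$$
By Hoeffding's inequality, also $n_I\ge mq/2$ for all these slices, with high probability.

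*Time grid.* Consider the sub-probability law of the observed failure time on $[0,\tau]$. With probability at least $1-me^{-x}$, every interval with mass greater than $2x/m$ contains a point of $\mathcal T$. Indeed, after a quantile transformation, such an interval contains one of at most $m$ fixed cells of length $x/m$. Each cell is empty with probability at most $e^{-x}$.

For $t\le\tau$, let $t'$ be the largest point of $\mathcal T$ not exceeding $t$. If there is none, take $t'=-\infty$, where all survival functions equal one. Condition C2 gives $\Pr(t'<T\le t)\le2x/(\gamma m)$. Hence
$$|S(t\mid I)-S(t'\mid I)|\le cx/(nq)\le c\sqrt{x/(nq)}.$$

*Union bound.* There are at most $pn^3\le p^4$ combinations of a partition, a slice and a point of $\mathcal T$. Lemma 2 therefore gives, with high probability,
$$|\widehat K_{kj}-K_{kj}|\le c\sqrt{\frac x{nq}}+2\sup_{I,t}\frac{|R(I,t)|}{n_I}+2\sup_{I,t}|S(t\mid I)-S(t\mid I^o)|.\tag{A.6}$$
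Here $I$ ranges over the partition in question. Substituting (A.5) and $n_I\ge mq/2$ completes the proof. □

**Proof of Theorem 1.** Lemmas 4 and 5 give $|\widehat K_{kj}-K_{kj}|\le c\varepsilon_n/q_{kj}$ for all $j,k$, with probability at least $1-\alpha$. Summing with weights $w_{kj}$ proves part 1.

On the same event, $\Delta>2c\kappa\varepsilon_n$ implies $\min_{j\in\mathcal B}\widehat K_j>\max_{j\notin\mathcal B}\widehat K_j$. Since $d_n\ge|\mathcal B|$, it follows that $\mathcal A\subset\mathcal B\subset\widehat{\mathcal A}(d_n)$. □

**Proof of the last assertion of Remark 2.** The bound on $nq^2$ ensures that $q_{kj}\ge8\zeta$ for all partitions. For a continuous covariate, $I\cup I^o$ is then an interval of probability at most $q_{kj}+2\zeta\le2/\min_k\Lambda_{kj}$. The smoothness condition bounds the last term of (A.6) by $\Delta^*/4$. That term vanishes for a discrete covariate.

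By Lemma 4, the other two terms total at most $c\sqrt{x/(nq)}<\Delta^*/4$. Thus $|\widehat K_j-K_j|<\Delta^*/2$ for every $j$, which suffices. □

**Proof of Corollary 1.** Take $\alpha=1/p$. Cases (i) and (ii) follow from Theorem 1 and (1).

For (iii), use the functions $\min\{1,\exp(\beta_0+\boldsymbol\beta^{\mathrm T}\mathbf z)\}$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Give a function with $s$ nonzero slopes the code length $(s+1)\log\{2p(2n^3+1)\}$, which is at most $c(s+1)\log p$. These lengths satisfy $\sum_re^{-L(r)}\le1$. Rounding the true coefficients changes the function by at most $(s+1)/n^2$, and (1) applies.

For (iv), the $[0,1]$-valued members of the Hölder ball have a uniform $2^{-i}$-net of log-cardinality at most $c2^{is/\nu}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Use these nets for all $i\ge1$ and all choices of arguments, with code lengths $s\log(p+1)+c2^{is/\nu}+i$. Then $D_k\le c2^{-k\nu/s}$ whenever $2^k\ge c\log p$.

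Choose $2^{k_0}\asymp\max(\log p,\sqrt n)$ and $2^{k_1}\asymp n$. Such a choice is possible unless $\log p$ exceeds a constant multiple of $n$, in which case the gap condition is vacuous. Since $\nu>s/2$, we obtain $\mathcal E_n\le c(\log p/n+n^{-1/2})$.

For (v), enumerate the $[0,1]$-valued step functions $f_1,f_2,\dots$ of time and finitely many real variables, with rational values and finite rational grids. If $f_i$ has $s_i$ covariate arguments, give each choice of coordinates the code length $s_i\log p+i$. These step functions approximate $r_0$ in $L^2$ of the fixed finite measure formed from $\Gamma_0$ and the law of the relevant covariates. Since $H\le\Gamma_0$, inequality (1) gives $\mathcal E_n\to0$. □

**Proof of Theorem 2.** Condition C2 implies $\Gamma_0([0,\tau))\le e^R\log(1/\gamma)$. Moreover,
$$h(du\mid\mathbf Z)=\varphi_{\Gamma_0([0,u])}(\boldsymbol\beta^{\mathrm T}\mathbf Z)\,\Gamma_0(du).$$
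Let $v$ be $\Gamma_0([0,u])$ rounded down to the grid. The functions $\varphi_v$, their first two derivatives and $\partial\varphi_v/\partial v$ are uniformly bounded. Taylor's theorem therefore writes the last density as
$$\varphi_v(\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf Z)+\sum_j(\beta_j-\widehat\beta_j)Z_j\varphi_v'(\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf Z)+O\big(n^{-1}+\{(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\mathbf Z\}^2\big).$$
Since $\log|\mathcal F|\le cx$, Lemma 1 with $a'=0$ and $\eta=\sqrt{x/n}$ gives $|\sum_ie_i(u)a(\mathbf Z_i)|\le c\sqrt{nx}$ for every $a\in\mathcal F$ and every $u$. Integration yields
$$\bar R\le c(1+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1)\sqrt{nx}+c\sum_i\{(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\mathbf Z_i\}^2.$$
Now apply Lemma 5 and sum with weights $w_{kj}$. □

**Proof of Theorem 3.** Take $\tau=3$ and $T\in\{2,4\}$, and write $\mu=\Pr(T=4\mid\mathbf Z)$. Binary covariates are sliced by their values.

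We use a standard form of Fano's argument. Let $P_*$ and $P_j$, $j\in J$, be laws of the sample with $\mathrm{KL}(P_j\|P_*)\le K$. Some $j$ has $P_*(j\in\widehat{\mathcal A})\le d/|J|$. For this $j$, the data processing inequality gives
$$P_j(j\in\widehat{\mathcal A})\le\frac{K+\log2}{\log(|J|/d)}.\tag{A.7}$$

*Case 1: $L/n\le\sqrt{\log(p/d)/n}$.* Let all covariates be independent random signs, and let $C=\tau$. Thus we may take $\Gamma_0=0$ and $r_0=1$.

Under $P_j$, take $\mu=(1+\Delta Z_j)/2$, and under $P_*$ take $\mu=1/2$. Then $P_j$ satisfies the stated conditions with $\mathcal A=\{j\}$, and
$$\mathrm{KL}(P_j\|P_*)\le n\Delta^2\le4c_0^2\log(p/d).$$
For small $c_0$ and large $c_1$, (A.7) with $|J|=p$ is at most $1/2$.

*Case 2: $L/n>\sqrt{\log(p/d)/n}$.* Here $L>1$. For the first assertion, set $B=1$ and $M=\lfloor e^L\rfloor$. For the Cox assertion, set $B=\lfloor s/2\rfloor$ and $M=\lfloor p/(5B)\rfloor$. In both situations $B\log(M/B)\ge L/12$ when $c_1$ is large. Put $\pi=8\Delta$. For small $c_0$,
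$$\pi\le\min\{1,\ (B/n)\log(M/B)\}.\tag{A.8}$$

Let $Z_1$ be uniform on $(0,1)$, and put $\sigma=\operatorname{sign}(Z_1-1/2)$. From the binary digits of $Z_1$ after the first, construct the following independent variables:

- a label $O\in\{0,\dots,B\}$ with $\Pr(O=l)=\pi/B$ for $l\ge1$;
- random signs $W_{lk}$, for $l\le B$ and $k\le M$.

For $\theta\in\{1,\dots,M\}^B$, let $\xi=W_{l\theta_l}$ if $O=l\ge1$, and let $\xi=0$ if $O=0$.

For the Cox assertion, include among the covariates all $W_{lk}$ and all $W_{lk}'=W_{lk}(2\cdot1\{O=l\}-1)$. Each is a fair sign, and
$$\xi=\tfrac12\sum_{l=1}^B(W_{l\theta_l}+W'_{l\theta_l}).$$
In both situations the remaining covariates, indexed by $J$, are fair signs independent of each other and of $Z_1$. We have $|J|\ge p/2$.

Take $r_0=2^{(\xi-1)/2}$, and let $\Gamma_0$ have density $\log4$ on $[0,1]$ and vanish elsewhere. A subject not censored by time 1 has $C=3$. This happens with probability $g=4^{-r_0}\ge1/4$, which equals $1/4$ when $\xi=1$ and $1/2$ when $\xi=-1$. For the first assertion there are $M\le e^L$ choices of $r_0$. For the second, $r_0$ is a Cox relative risk with $2B\le s$ nonzero slopes.

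For $j\in J$, let $T$ be conditionally independent of $C$, with
$$\mu=\frac12+\frac\sigma8+\frac{\xi Z_j}{16g}\in\Big[\frac18,\frac78\Big].$$
This is a function of $(Z_1,Z_j)$. Neither coordinate can be dispensed with, since $\sigma$ and $Z_j$ are each independent of all the other coordinates. Thus $\mathcal A=\{1,j\}$. Furthermore,
$$E(\mu\mid Z_1)=\tfrac12+\tfrac\sigma8,\qquad E(\mu\mid Z_j)=\tfrac12+\tfrac{\pi}{16}Z_j,$$
and the conditional mean of $\mu$ given any other single covariate is $1/2$. Hence $K_1=1/4$, $K_j=\Delta$, and all other measures vanish. Condition C2 holds, and $s_0(u)\ge\frac12\cdot\frac14\cdot\frac12=\frac1{16}$.

Given $\xi$ and the covariates, the law of an early censoring depends only on $\xi$. The other two outcomes, $X=3$ and $X=2$, have probabilities
$$g\Big(\frac12+\frac\sigma8\Big)+\frac{\xi Z_j}{16}\qquad\text{and}\qquad g\Big(\frac12-\frac\sigma8\Big)-\frac{\xi Z_j}{16}.$$
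Let $P_*$ be the law obtained by replacing $\xi$, for every subject with $O\ne0$, by a fresh fair sign. The terms containing $Z_j$ average to zero, so $P_*$ does not depend on $j$.

Let $P_j$ be the law of the sample when $\theta$ is uniform. Under both $P_j$ and $P_*$, the same Markov kernel generates the outcomes from the covariates and the values of $\xi$. It therefore suffices to compare the conditional laws of these values.

Suppose $n_l$ subjects have label $l$. Given the covariates, their sign vector under $P_j$ is chosen uniformly from $M$ vectors, independently across labels. Given the labels, these $M$ vectors are independent uniform draws from $\{-1,1\}^{n_l}$. The expected $\chi^2$ divergence of their empirical law from the uniform law is $(2^{n_l}-1)/M$. Since $\mathrm{KL}\le\chi^2$, (A.8) gives
$$\mathrm{KL}(P_j\|P_*)\le\sum_{l=1}^B\frac{E2^{n_l}}M=\frac BM\Big(1+\frac\pi B\Big)^n\le1.$$
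For large $c_1$, (A.7) gives a $j$ with $P_j(j\in\widehat{\mathcal A})\le1/2$. The same bound then holds for at least one value of $\theta$. □
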